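\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\Rec}{\mathbf{R}}
\newcommand{\w}[2]{\overline{I_{#1,#2}}}

\begin{document}

\title{A Short Proof of Consensus in Strongly Connected Networks under Continuous Receptive-Resistant Biases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Consensus}
\institute{}
\maketitle

\begin{abstract}
Alvim, Gaspar da Silva, Knight and Valencia extended the DeGroot model with cognitive biases. They proved that a finite, strongly connected society converges to consensus whenever all biases are continuous and lie in the \emph{receptive-resistant} region $\Rec$. We give a short, self-contained proof of this theorem under the same hypotheses. The proof applies one scalar inequality along one path of the influence graph. It does not count extreme agents, extract subsequences or study limit states, and it uses no matrix theory. The same argument bounds the time such a society needs to approach consensus, independently of its initial opinions. For continuous biases in $\Rec$, it also yields their characterization of consensus on arbitrary finite graphs by source components.

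\keywords{Consensus, Cognitive Bias, DeGroot Model, Social Networks}
\end{abstract}

\section{Introduction}

People in a social network revise their opinions as they hear those of others, and a basic question is whether these revisions end in agreement. In the DeGroot model \cite{degroot}, each individual, or \emph{agent}, holds an opinion in $[0,1]$ and repeatedly replaces it with a weighted average of the opinions that reach them. Since the update is linear, the question can be answered with Markov chains.

Alvim et al.\ \cite{alvim} let each agent distort their disagreement with each influencer through a \emph{cognitive bias}, which need be neither linear nor monotonic. A bias is \emph{receptive-resistant}, or in the region $\Rec$, if it keeps the sign of every nonzero disagreement and strictly reduces its size. Their main theorem says that continuous biases in $\Rec$ lead every strongly connected society to \emph{consensus}.

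Their proof has two stages. The first counts the agents who hold the highest opinion and shows that, away from consensus, this opinion eventually drops. The count says nothing about the size of the drop. A second stage therefore extracts a convergent subsequence of states, restarts the dynamics from its limit, and reaches a contradiction through the continuity of the iterated update.

In this paper we replace both stages with a direct estimate. If an agent is at least $\varepsilon$ below an upper bound on all opinions, then one step later that agent, and everyone they influence, is at least $\varphi(\varepsilon)$ below it. Here $\varphi$ is a non-decreasing function, positive for $\varepsilon>0$, that is defined by looking at one edge at a time. This is a non-linear form of a classical argument for linear averaging \cite{bhot}. For $n$ agents with continuous biases in $\Rec$, it gives the following.

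\begin{itemize}
\item If the graph is strongly connected and the opinions span an interval of length $D$, then the highest opinion drops by at least $\varphi^n(D)$ within $n$ steps, where $\varphi^n$ is the $n$-th iterate of $\varphi$. The main theorem of \cite{alvim} follows at once (Th.~\ref{th:one}), as does a bound on the convergence time (Cor.~\ref{cor:time}).
\item On an arbitrary graph, the society converges to consensus exactly when its source components converge to a common opinion (Th.~\ref{th:two}). This is the second theorem of \cite{alvim}.
\end{itemize}

We use two facts from analysis: a bounded monotone sequence converges, and a continuous function on a nonempty compact subset of the plane attains its minimum.

\section{The Bias Opinion Model}

This section recalls the definitions of \cite{alvim} that we need.

\subsection{Agents and Influence}

\begin{definition}[Influence Graph]
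An \emph{influence graph} $G=(A,E,I)$ consists of agents $A=\{1,\ldots,n\}$, edges $E\subseteq A\times A$, and weights $I_{j,i}\in[0,1]$ that are positive exactly when $(j,i)\in E$.
\end{definition}

The \emph{influencers} of $i$ form the set $A_i=\{j\mid (j,i)\in E\}$, and the \emph{proportional influence} of $j\in A_i$ is $\w{j}{i}=I_{j,i}/\sum_{k\in A_i}I_{k,i}>0$. Paths follow the direction of the edges and may have length zero. We call $G$ \emph{strongly connected} if every agent has a path to every agent.

\subsection{Opinion Update}

A \emph{state} is a vector $B\in[0,1]^n$, whose entry $B_i$ is the opinion of agent $i$. Its largest and smallest entries are $\max(B)$ and $\min(B)$. We write $[r]_0^1=\min(\max(r,0),1)$ for the \emph{clamp} of a real number $r$.

\begin{definition}[Bias Opinion Model]
Let each edge $(j,i)$ of $G$ carry a \emph{bias} $\beta_{i,j}:[-1,1]\to[-1,1]$. The \emph{bias opinion model} $(G,B^0,\mu)$ starts from a state $B^0$ and evolves by $B^{t+1}=\mu(B^t)$, where
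\begin{equation}\label{eq:update}
\mu(B)_i=\Big[\,B_i+\sum_{j\in A_i}\w{j}{i}\,\beta_{i,j}(B_j-B_i)\Big]_0^1 .
\end{equation}
\end{definition}

\begin{remark}\label{rem:loop}
If $A_i=\emptyset$, we give $i$ a self-loop with weight $1$ and bias $x\mapsto x/2$. This bias is continuous and receptive-resistant, and it is only ever evaluated at $0$, so the loop changes neither $\mu$ nor who has a path to whom. We may thus assume that every agent has an influencer, and hence that $\sum_{j\in A_i}\w{j}{i}=1$.
\end{remark}

\section{Receptive-Resistant Biases and Consensus}

\begin{definition}[Consensus]
A set $A'\subseteq A$ \emph{converges to} $v\in[0,1]$ if $B_i^t\to v$ as $t\to\infty$ for all $i\in A'$. It \emph{converges to consensus} if there is such a $v$.
\end{definition}

\subsection{The Region $\Rec$ and Opinion Gaps}

\begin{definition}[Bias in $\Rec$]
A bias $\beta$ is \emph{in $\Rec$} if $\beta(0)=0$ and $0<\beta(x)/x<1$ for all $x\neq0$.
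\end{definition}

We shall measure opinions downwards from an upper bound $M$, and call $M-B_i$ the \emph{gap} of agent $i$. For $(j,i)\in E$ and $p,q\in[0,1]$, let
\[
h_{i,j}(p,q)=p-\beta_{i,j}(p-q).
\]
Intuitively, if $i$ has gap $p$ and $j$ has gap $q$, then $h_{i,j}(p,q)$ is the gap $i$ would have after listening to $j$ alone. When $\beta_{i,j}$ is in $\Rec$,
\begin{equation}\label{eq:between}
h_{i,j}(p,q)=(1-\lambda)p+\lambda q\quad\text{for some }\lambda\in(0,1).
\end{equation}
Indeed, take $\lambda=\beta_{i,j}(p-q)/(p-q)$ if $p\ne q$, and $\lambda=1/2$ otherwise.

\begin{proposition}[Update of Gaps]\label{prop:gap}
Suppose that all biases are in $\Rec$. For every state $B$, agent $i$ and $M\in[\max(B),1]$, we have $\min(B)\le\mu(B)_i\le\max(B)$ and
\begin{equation}\label{eq:gap}
M-\mu(B)_i=\sum_{j\in A_i}\w{j}{i}\,h_{i,j}(M-B_i,\,M-B_j).
\end{equation}
\end{proposition}

\begin{proof}
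The right-hand side equals $M-K$, where $K$ is the number inside the clamp in Eq.~\ref{eq:update}. By Eq.~\ref{eq:between}, it is an average of numbers in $[M-\max(B),M-\min(B)]$. Hence $\min(B)\le K\le\max(B)$, and so $\mu(B)_i=K$. \qed
\end{proof}

\subsection{Consensus in Strongly Connected Graphs}

We can now state the main theorem of Alvim et al.

\begin{theorem}[Consensus I, \cite{alvim}]\label{th:one}
In a bias opinion model whose graph is strongly connected and whose biases are all continuous and in $\Rec$, the set $A$ converges to consensus.
\end{theorem}

The difficulty is that $\lambda$ in Eq.~\ref{eq:between} depends on $p$ and $q$, and can come arbitrarily close to $0$ or $1$. For example, the bias $x\mapsto x^3/2$ is continuous and in $\Rec$, and it gives $h_{i,j}(0,q)=q^3/2$. So an agent need not inherit any fixed \emph{fraction} of an influencer's gap. The agent does, however, inherit a fixed positive \emph{function} of that gap, and this is enough.

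\subsection{Proof of Th.~\ref{th:one}}

Assume that all biases are continuous and in $\Rec$. For $\varepsilon\in[0,1]$, define
\[
\varphi(\varepsilon)=\min\big\{\,\w{j}{i}\,h_{i,j}(p,q)\ \big|\ (j,i)\in E,\ \ p,q\in[0,1],\ \ \max(p,q)\ge\varepsilon\,\big\}.
\]
The minimum is attained, since we minimize finitely many continuous functions over a nonempty compact set. This set shrinks as $\varepsilon$ grows, so $\varphi$ is \emph{non-decreasing}. By Eq.~\ref{eq:between}, $\varphi$ takes values in $[0,1]$ and is \emph{positive} on $(0,1]$. The $n$-fold composition $\varphi^n$ therefore has these properties too.

\begin{lemma}[Gap Propagation]\label{lem:path}
Suppose that all biases are continuous and in $\Rec$. If $G$ has a path from $j$ to $i$, then for every $t\ge0$,
\[
\max(B^t)-B_i^{t+n}\ \ge\ \varphi^n\big(\max(B^t)-B_j^t\big).
\]
\end{lemma}

\begin{proof}
Let $M=\max(B^t)$. By Prop.~\ref{prop:gap}, $M\ge\max(B^s)$ for all $s\ge t$, so Eq.~\ref{eq:gap} writes each $M-B_b^{s+1}$ as a nonempty sum of non-negative terms. By the definition of $\varphi$, the term for $a\in A_b$ is at least $\varphi(M-B_a^s)$ and also at least $\varphi(M-B_b^s)$. Hence
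\begin{equation}\label{eq:step}
M-B_b^{s+1}\ \ge\ \varphi(M-B_a^s)\qquad\text{whenever $(a,b)\in E$ or $a=b$.}
\end{equation}
Take a shortest path from $j$ to $i$, and repeat its last vertex until it has exactly $n$ steps. Apply Eq.~\ref{eq:step} to these steps in order, with $s=t,\ldots,t+n-1$. Since $\varphi$ is non-decreasing, the $n$ inequalities compose to give the claim. \qed
\end{proof}

Now let $G$ be strongly connected. Apply the lemma to an agent $j$ with the lowest opinion at time $t$ and an agent $i$ with the highest opinion at time $t+n$:
\begin{equation}\label{eq:main}
\max(B^t)-\max(B^{t+n})\ \ge\ \varphi^n\big(\max(B^t)-\min(B^t)\big).
\end{equation}
By Prop.~\ref{prop:gap}, the bounded sequence $\max(B^t)$ is non-increasing, so it has a limit $v$, and the left-hand side tends to $0$. For each $\varepsilon\in(0,1]$ that side is eventually smaller than $\varphi^n(\varepsilon)>0$, which forces $\max(B^t)-\min(B^t)<\varepsilon$. Thus every opinion converges to $v$, and Th.~\ref{th:one} is proved. \qed

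\medskip
Eq.~\ref{eq:main} also tells us how long the society may have to wait.

\begin{corollary}[Convergence Time]\label{cor:time}
Under the hypotheses of Th.~\ref{th:one}, let $\varepsilon\in(0,1]$. For every initial state and every $t\ge n/\varphi^n(\varepsilon)$, we have $\max(B^t)-\min(B^t)<\varepsilon$.
\end{corollary}

\begin{proof}
If $\max(B^t)-\min(B^t)\ge\varepsilon$, then by Prop.~\ref{prop:gap} the same holds at all earlier times. Let $k=\lfloor t/n\rfloor+1>t/n$. Adding Eq.~\ref{eq:main} over the times $0,n,\ldots,(k-1)n$ gives $1\ge\max(B^0)-\max(B^{kn})\ge k\,\varphi^n(\varepsilon)$. Hence $t<n/\varphi^n(\varepsilon)$. \qed
\end{proof}

\subsection{Consensus in Arbitrary Graphs}

Lem.~\ref{lem:path} does not assume strong connectivity, and it also proves the second theorem of \cite{alvim}. The \emph{strongly connected components} of $G$ are the classes of agents that have paths to one another. A \emph{source component} is one that no edge enters from outside. The components form a finite acyclic graph, so every agent can be reached by a path from some source component.

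\begin{theorem}[Consensus II, \cite{alvim}]\label{th:two}
In a bias opinion model whose biases are all continuous and in $\Rec$, the set $A$ converges to consensus iff all source components converge to one and the same opinion $v\in[0,1]$.
\end{theorem}

\begin{proof}
If $A$ converges to $v$, so do its subsets. Conversely, suppose that all source components converge to $v$. For each $t$, choose a member $j_t$ of a source component with a path to an agent holding the highest opinion at time $t+n$. By Lem.~\ref{lem:path},
\[
\max(B^t)-\max(B^{t+n})\ \ge\ \varphi^n\big(\max(B^t)-B^t_{j_t}\big).
\]
As after Eq.~\ref{eq:main}, the left-hand side tends to $0$, and therefore $\max(B^t)-B^t_{j_t}\to0$. There are finitely many agents, so $B^t_{j_t}\to v$, and hence $\max(B^t)\to v$.

The mirrored opinions $1-B_i^t$ obey Eq.~\ref{eq:update} with the biases $x\mapsto-\beta_{i,j}(-x)$, which are again continuous and in $\Rec$. The same argument applied to them gives $1-\min(B^t)\to1-v$. Thus $A$ converges to $v$. \qed
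\end{proof}

\section{Concluding Remarks and Related Work}

We derived both consensus theorems of \cite{alvim}, under their original hypotheses, by following Eq.~\ref{eq:step} along a path. Continuity and compactness entered only in the construction of $\varphi$, where they were applied to functions of two variables. Continuity cannot simply be omitted, as a two-agent example in \cite{alvim} shows.

The model, Th.~\ref{th:one} and Th.~\ref{th:two} are due to Alvim et al.\ \cite{alvim}. So are the observations, reproved in Prop.~\ref{prop:gap}, that the clamp is inactive and that opinions stay between the previous extremes. Carrying a lower bound along paths is a standard technique for linear averaging with positive weights bounded away from zero; see Blondel et al.\ \cite{bhot}, and Angeli and Bliman \cite{angeli} for estimates along spanning trees. That setting corresponds to $\varphi(\varepsilon)=c\,\varepsilon$. Our contribution is to replace the constant $c$ with the function $\varphi$, which lets the technique handle all continuous biases in $\Rec$.

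Two later papers return to Th.~\ref{th:one}. Paz et al.\ \cite{paz1} approach it through primitive stochastic matrices that depend continuously on the state. Paz et al.\ \cite{paz2} study cumulative influence along time-ordered paths in changing graphs. Using Hajnal's criterion for weak ergodicity, they recover the case of confirmation bias with self-loops. They also prove a counterpart of Th.~\ref{th:two} for time-varying weights bounded away from zero, with a self-loop in each source component. Our proof is for a fixed graph, but it assumes no self-loops and no positive lower bound on $\beta_{i,j}(x)/x$.

Consensus under continuous non-linear averaging has also been studied in more abstract settings. These include the set-valued Lyapunov theory of Moreau \cite{moreau}, the iterated means of Krause \cite{krause}, the averaging maps of Lorenz and Lorenz \cite{lorenz}, the constricting updates of Mueller-Frank \cite{mf}, and the invariant means on graphs of Pasteczka \cite{pasteczka} and of Burai and Pasteczka \cite{burai}. Using compactness to make a strict inequality uniform is a familiar step in this literature. We take that step on a single edge, before any iteration, so no general convergence principle is needed afterwards.

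\end{document}
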